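# When to Fuse Server Momentum: Sharp Stability Thresholds for Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), server momentum can be applied before, during or after the local steps of a round. We ask how much momentum each choice tolerates on $L$-smooth non-convex losses. Suppose a round has $P$ local steps of size $\eta$, and put $\ell=\eta LP$. For momentum applied beforehand, as in DOMO and outer Nesterov momentum, we determine the threshold up to a factor $1+O(\eta L)$, uniformly in $P$. It equals $(1+e^{-\ell/2})/2$ for $\ell\le 2\ln 3$ and decays like $2/\sqrt{\ell}$. Above it the loss can tend to infinity, even in one dimension with identical clients and exact gradients. For momentum spread over the round with density $\omega$, the threshold for long rounds is $2/(1+\|\omega\|_{L^2})$. The even spreading of DOMO-S is the only density that tolerates every momentum constant below one. We prove that DOMO-S, with both server and local momentum, converges at step sizes that do not shrink with $P$. This raises the guaranteed effective learning rate per round from $O(1/L)$ to the optimal order $P/L$.

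## 1 Introduction

Clients in FL save communication by taking many local steps between averaging rounds (McMahan et al. 2017). The server often adds momentum to the averaged update (Hsu, Qi, and Brown 2019; Wang et al. 2020). The same design, with Nesterov momentum, is used to train language models (Douillard et al. 2023; Kallusky et al. 2025).

Xu and Huang (2022) pointed out that the server momentum can enter a round at different times. It can act after local training (*post-momentum*), before it (*pre-momentum*, their method DOMO), or in equal pieces during it (*intra-momentum*, their method DOMO-S). They analyzed DOMO and offered DOMO-S as a heuristic. They expected the order to matter little when the clients hold similar data.

Existing theory does not separate these choices. Let $\gamma$ be the effective learning rate, that is, the steady displacement per round on a slope of size one. To our knowledge, all non-convex guarantees for server momentum keep $\gamma=O(1/L)$, so that a whole round moves about as far as one gradient step. The theorem of Xu and Huang, for example, has $\gamma\le 1/(6L)$ and uses a server learning rate that cancels the amplification due to momentum. Their best experiments use server learning rate one. This leaves the question of **how much server momentum is safe, and how the answer depends on when it is fused**.

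We show that the timing changes the answer by an unbounded factor, even for identical clients. Our contributions are as follows.

- We find the stability threshold of pre-momentum in closed form for every round length (Theorem 1). The divergence half also covers post-momentum and every server learning rate.
- We find the long-round threshold of every fusion density, and show that only the even density is stable for all momentum constants (Theorem 2).
- We prove convergence of DOMO-S with both momenta under one joint condition, and show that both terms of the condition are needed (Theorem 3). Without local momentum it allows every $\gamma<2P/L$, and no monotone schedule allows $\gamma>4P/L$.

## 2 Background and Related Work

We minimize $f=\frac1K\sum_{k=0}^{K-1}f^{(k)}$ over $\mathbb R^d$, where $f^{(k)}$ is the loss of client $k$ and $\nabla F^{(k)}$ is its stochastic gradient.

**Basic notations:**

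- Round $0\le r<R$; local step $0\le p<P$; interval $I_p=[p/P,(p+1)/P]$. Integrals without limits are over $[0,1]$.
- Server and local learning rates $\alpha,\eta>0$. Server and local momentum constants $\mu_s\in(0,1)$ and $\mu_l\in[0,1)$.
- Scaled step $s=\eta L$; round length $\ell=\eta LP$; initial gap $\Delta=f(x_0)-\inf f$.
- Local momentum weights $c_j=(1-\mu_l^j)/(1-\mu_l)$ and $\Sigma=c_1+\dots+c_P$. If $\mu_l=0$, then $\Sigma=P$.
- Effective learning rate $\gamma=\alpha\eta\Sigma/(1-\mu_s)$.
- Effective momentum $\bar\mu=1-(1-\mu_s)/\alpha=1-\eta\Sigma/\gamma$. If $\alpha=1$, then $\bar\mu=\mu_s$.

**Server Momentum.** Non-convex guarantees appear in Wang et al. (2020), Xu et al. (2021), Xu and Huang (2022), Sun et al. (2024) and Cheng et al. (2024). The last paper obtains the rate $O(\sqrt{L\Delta\sigma^2/(KPR)}+L\Delta/R)$ for FedCM under arbitrary heterogeneity, where $\sigma^2$ is the gradient variance. With plain model averaging, FedCM is DOMO-S without local momentum. We do not improve that rate. We enlarge the range of hyper-parameters known to converge, and locate its boundary.

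**Outer Optimizers.** Khaled et al. (2025) analyze outer learning rates and momentum on convex losses. Topollai et al. (2026) observe that the stable range of outer momentum changes with the communication period. The closest work to our question is Sharma et al. (2026), who give an exact mean-square stability criterion for outer Nesterov momentum on random quadratics. In their model, long rounds destabilize training through sampling noise. The instability found here needs no noise and comes from non-convexity.

**Momentum without Local Steps.** An energy argument shows that the heavy-ball method converges on non-convex losses when $\gamma<2/L$ (Ochs et al. 2014). Its cycles and exact rates on strongly convex losses are studied by Lessard, Recht, and Packard (2016), Goujaud, Taylor, and Dieuleveut (2023), Pasechnyuk-Vilensky and Takáč (2026) and Hernanz (2026).

**Other.** Our convergence proofs combine the energy argument with an auxiliary sequence, a device also used by Xu and Huang. That gradients averaged along a displacement measure the change in loss is central to Cutkosky, Mehta, and Orabona (2023). Our counterexamples prescribe gradients and then interpolate a function, as in Taylor, Hendrickx, and Glineur (2017). They resemble the driven ratchets of physics (Reimann 2002).

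## 3 Double Momentum SGD with a Fusion Schedule

A *fusion schedule* is a sequence of reals $W_0,\dots,W_{P-1}$. Here $W_p$ is the fraction of the server momentum applied before gradient $p$ is evaluated. We call the schedule *monotone* if $0\le W_0\le\dots\le W_{P-1}\le1$.

> **Algorithm 1: FL with scheduled momentum fusion.**
> Start from $x_0$ and $v_0=0$. In round $r$:
> 1. Client $k$ sets $m^{(k)}_{r,0}=0$. For $p=0,\dots,P-1$ it computes
> $$x^{(k)}_{r,p}=x_r+\mu_sW_pv_r-\eta\sum_{j=1}^{p}m^{(k)}_{r,j},\qquad m^{(k)}_{r,p+1}=\mu_lm^{(k)}_{r,p}+\nabla F^{(k)}(x^{(k)}_{r,p},\xi^{(k)}_{r,p}).$$
> 2. The server sets $v_{r+1}=\mu_sv_r-\frac{\alpha\eta}{K}\sum_k\sum_{j=1}^Pm^{(k)}_{r,j}$ and $x_{r+1}=x_r+v_{r+1}$.

Clients recover $v_r=x_r-x_{r-1}$ themselves, so every schedule has the communication cost of FedAvg.

**Pre-Momentum, Intra-Momentum, Post-Momentum.** With fusion constant $\beta$, DOMO is the constant schedule $W_p=\beta/(\alpha\mu_s)$, and DOMO-S is $W_p=\beta p/(\alpha\mu_sP)$. Xu and Huang obtain their best results at $\alpha=1$ and $\beta=\mu_s$, and from now on we use the two names for this setting. Thus DOMO is $W_p=1$ and DOMO-S is $W_p=p/P$. Post-momentum is $W_p=0$. Outer Nesterov momentum with outer learning rate $\alpha$ is $W_p=1$, written in the variable $x_r+\mu_sv_r$.

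**Motivation.** Take $f(x)=L(1-\cos x)$, and imagine rounds so long that local training reaches the bottom of a well. Suppose the last round moved the model by one well and $\mu_s>1/2$. Pre-momentum jumps over the next ridge without evaluating a gradient on the way up. Local training then completes the move to the next well, which restores the momentum in full. Under even fusion, the gradients on the way up resist the move.

## 4 Convergence Analysis

We use the assumptions of Xu and Huang (2022). All proofs are in the appendices.

**Assumption 1** (Smoothness). Each $\nabla f^{(k)}$ is $L$-Lipschitz, and $f$ is bounded below.

**Assumption 2** (Noise). Given the past, the stochastic gradients are unbiased, independent across clients, and of variance at most $\sigma^2$.

**Assumption 3** (Heterogeneity). $\frac1K\sum_k\|\nabla f^{(k)}(x)-\nabla f(x)\|^2\le G^2$ for all $x$.

To separate momentum from client drift, consider one client that uses inexact gradients $g_{r,p}=\nabla f(y_{r,p})+\zeta_{r,p}$. Algorithm 1 becomes

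$$y_{r,p}=x_r+\mu_sW_pv_r-\eta\sum_{j<p}c_{p-j}g_{r,j},\qquad v_{r+1}=\mu_sv_r-\alpha\eta\sum_{j<P}c_{P-j}g_{r,j}.\tag{1}$$

**Definition 1.** A choice of hyper-parameters is *stable*, with constants $C_1,C_2\ge1$, if (1) satisfies

$$\sum_{r,p}\|\nabla f(y_{r,p})\|^2\le C_1\frac{\Delta}{\eta}+C_2\sum_{r,p}\|\zeta_{r,p}\|^2$$

in every dimension, for every $L$-smooth $f$ bounded below, every $x_0$ and $R$, and all errors $\zeta_{r,p}$.

The choice *diverges* if there are a coercive $L$-smooth $f:\mathbb R\to\mathbb R$ and an $x_0$ such that, with $\zeta=0$, we have $f(x_r)\to\infty$ and $f'(y_{r,p})\not\to0$.

Divergence excludes stability, and it gives a counterexample to convergence with $\sigma=G=0$. Stability gives a guarantee for the full federated problem.

**Lemma 1** (Federated Bound). *Let $\bar x_{r,p}=\frac1K\sum_kx^{(k)}_{r,p}$ and $\lambda=\ell/(1-\mu_l)$. Under Assumptions 1–3, a stable choice satisfies*

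$$\frac1{RP}\sum_{r,p}\mathbb E\|\nabla f(\bar x_{r,p})\|^2\le\frac{2C_1\Delta}{\eta RP}+\frac{8C_2\sigma^2}{KP}+82\,C_2\,\lambda^2e^{2\lambda}\Big(G+\frac{\sigma}{\sqrt P}\Big)^2.$$

The last term is client drift. It has the usual form when $\lambda=O(1)$. For long rounds it is informative only if $G$ and $\sigma$ are very small.

To prove stability, we follow an auxiliary sequence that fuses the momentum on a different schedule $V$. This schedule may run past $1$ and borrow from the next round. We pay for the unevenness of $V$ and for its distance from $W$.

**Lemma 2** (Auxiliary Schedule). *Let $\alpha=1$, $\mu_l=0$ and $W_p\in[0,1]$. Take any $0\le V_0\le\dots\le V_P=V_0+1\le2$, and put*

$$q_p=V_{p+1}-V_p+s|V_p-W_p|,\qquad N=\frac12\Big(\sum_pq_p+\sqrt{P\textstyle\sum_pq_p^2}\Big).$$

*If $\delta=1-s/2-\mu_sN>0$, the choice is stable with $C_1=C_2=36/\delta^2$.*

To prove divergence, we look for a motion that advances by one unit per round and sees slope $-a_p/\eta$ at step $p$. Between the query points we make the loss as steep uphill as smoothness permits.

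**Lemma 3** (Ratchet). *Suppose that $\alpha=1$ and $W$ is monotone, or that $\bar\mu>0$ and $W$ is constant. Put $W_P=W_0+1$ and $w_p=W_{p+1}-W_p$. For reals $a_0,\dots,a_{P-1}$ and $a_P=a_0$, let*

$$u_p=\bar\mu w_p+\sum_{j\le p}\mu_l^{p-j}a_j,\qquad J=\sum_p\Big[\frac s4u_p^2-\frac{a_p+a_{p+1}}2u_p-\frac{(a_{p+1}-a_p)^2}{4s}\Big].$$

*Assume $\sum_pu_p=1$. Then the choice diverges under either of the following conditions:*

*(i) $|a_{p+1}-a_p|\le su_p$ for all $p$, and $J>0$;*

*(ii) $|a_{p+1}-a_p|\le\frac25su_p$ for all $p$, and $\sum_pa_pu_p<0$.*

**Fusing All at Once.** For pre-momentum the two lemmas meet. Given $\ell>0$, let $E>1$ be the unique solution of the first equation below, and define $\mu^\circ$ by the second:

$$\ell=2\ln E+(E-1)(E-3)_+,\qquad \mu^\circ(\ell)=\begin{cases}(E+1)/(2E),&E\le3,\\ 2/E,&E\ge3.\end{cases}\tag{2}$$

Thus $\mu^\circ(\ell)=(1+e^{-\ell/2})/2$ for $\ell\le2\ln3$, and $\mu^\circ(\ell)\sim2/\sqrt\ell$ as $\ell\to\infty$.

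**Theorem 1** (Threshold of Pre-Momentum). *Let $W_p=b$ for all $p$.*

*(a) Let $\alpha=1$, $\mu_l=0$ and $b\in[\frac12,1]$. The choice is stable if $\mu_s<\frac{2-s}{2+2s}\,\mu^\circ(\ell)$.*

*(b) Let $\mu_l=0$, with $\alpha$ and $b$ arbitrary. The choice diverges if $\bar\mu\ge\mu^\circ(P\ln(1+s))$, and in particular if $\bar\mu\ge(1+\frac s2)\mu^\circ(\ell)$.*

*(c) Let $\alpha$, $b$ and $\mu_l$ be arbitrary. The choice diverges if $\bar\mu>0$ and $\gamma L\bar\mu^2\ge4$, and in particular if $\gamma\ge2\eta\Sigma+4/L$.*

At a fixed local learning rate, every positive momentum constant therefore makes DOMO diverge once $P$ is large. By (c), retuning $\alpha$ and $\beta$ cannot make $\gamma$ much larger than both $\eta\Sigma$ and $1/L$.

**Spreading the Momentum.** A *fusion density* is a Riemann integrable $\omega:[0,1]\to[0,\infty)$ with $\int\omega=1$. It defines the schedule $W_p=\int_0^{p/P}\omega$.

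**Theorem 2** (Threshold of a Fusion Density). *Let $\alpha=1$, $\mu_l=0$ and $\nu=\|\omega\|_{L^2}$.*

*(a) For every $P$, the choice is stable if $\mu_s<(2-s)/(1+\nu)$.*

*(b) If $\mu_s>2/(1+\nu)$, the choice diverges whenever $P$ and $\ell$ exceed a constant depending only on $\omega$ and $\mu_s$.*

*(c) Suppose $\omega$ is not almost everywhere equal to $1$, and let $\ell_0>0$. There are $\mu_0<1$ and $P_0$ such that the choice diverges whenever $\mu_s\ge\mu_0$, $P\ge P_0$ and $\ell\ge\ell_0$.*

Fix any round length, however short, and let $P\to\infty$. By (a), the even density is eventually stable for each $\mu_s<1$. By (c), no other density has this property.

**Coordinating the Two Momenta.** We now allow local momentum as well.

**Theorem 3** (Convergence of DOMO-S). *Let $\alpha=1$.*

*(a) DOMO-S is stable if*

$$\delta:=(1-\mu_s)(1-\mu_l)-\frac{\eta L}2-\frac{\mu_l\mu_s^2}{2P}>0,\tag{3}$$

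*with $C_1=16(1-\mu_s)/\delta$ and $C_2=C_1/\delta$.*

*(b) Every monotone schedule diverges if $\gamma>4P/L$.*

*(c) Fix $\mu_s$ and $\kappa>0$ with $\kappa(1-\mu_s)<\mu_s^2/2$, and let $\mu_l=1-\kappa/P$. Then DOMO-S diverges whenever $P$ and $\eta LP^2$ are large enough.*

As $P\to\infty$ with the other parameters fixed, the condition in (b) becomes $(1-\mu_s)(1-\mu_l)<\eta L/4$. So the term $\eta L/2$ in (3) is tight within a factor of two. The last term of (3) comes from resetting the local buffer. By (c), its constant is exact in the regime $1/P\ll\ell\ll1$.

**Complexity.** Let $\mu_l=0$ and $\ell\le1$, so that client drift has its usual form. Then DOMO-S is stable for all $\gamma<2P/L$, while every constant schedule diverges at $\gamma\ge6/L$. At fixed momentum constants, the two methods also differ by a factor of order $P$ in communication.

**Corollary 1** (Rounds). *Let $\sigma=G=0$, $\epsilon^2\le L\Delta/4$ and $P\ge2/((1-\mu_s)(1-\mu_l))$. With $\eta L=(1-\mu_s)(1-\mu_l)/2$, DOMO-S has average squared gradient norm at most $\epsilon^2$ once*

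$$R\ge\frac{64L\Delta}{(1-\mu_s)(1-\mu_l)^2P\epsilon^2}.$$

*For every $\eta$ at which DOMO does not diverge, there is an $L$-smooth loss with initial gap $\Delta$ on which all of its gradients have norm $2\epsilon$ during the first $\lfloor\mu_s^2L\Delta/(32\epsilon^2)\rfloor$ rounds.*

## 5 Numerical Consequences

We ran no experiments. The numbers below are evaluations of the theorems.

**Varying the Server Momentum.** Let $\alpha=1$, $\mu_l=0$ and $\eta L\to0$. The table gives the critical round length $\ell$ on the momentum grid of Xu and Huang.

| $\mu_s$ | 0.3 | 0.6 | 0.9 |
|---|---|---|---|
| DOMO | 24.6 | 3.19 | 0.446 |
| DOMO-S | $\infty$ | $\infty$ | $\infty$ |

**Varying the Density.** Spreading evenly over a fraction $\theta$ of the round gives the long-round threshold $2/(1+\theta^{-1/2})$. This is $0.828$ for half of the round and $0.667$ for a quarter.

**Published Settings.** The tuned CIFAR-10 setting of Xu and Huang has $\mu_s=0.9$, $\mu_l=0.6$ and $P=98$. There DOMO diverges for $\eta L\ge0.0021$, while DOMO-S is stable for $\eta L\le0.075$. The outer optimizer of Douillard et al. has $\alpha=0.7$ and $\mu_s=0.9$. With gradient descent as the inner optimizer, it diverges once $P\ln(1+\eta L)\ge0.68$.

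These are worst-case statements. They rule out guarantees under Assumptions 1–3, and are compatible with the good accuracy reported for these methods.

## 6 Conclusion

The time at which server momentum is fused determines how much of it is safe. Pre-momentum tolerates only about $2/\sqrt{\eta LP}$ in long rounds. A density $\omega$ tolerates $2/(1+\|\omega\|_{L^2})$, so the even spreading of DOMO-S is the unique best density. We have not determined the exact threshold of post-momentum, for which Theorem 1 gives only the divergence half, or of a general density at finite round length. Adaptive local optimizers also remain open.

## References

Buzano, M. L. 1974. Generalizzazione della diseguaglianza di Cauchy–Schwarz. *Rend. Sem. Mat. Univ. Politec. Torino* 31.

Cheng, Z.; Huang, X.; Wu, P.; and Yuan, K. 2024. Momentum benefits non-IID federated learning simply and provably. *ICLR*.

Cutkosky, A.; Mehta, H.; and Orabona, F. 2023. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*.

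Douillard, A.; et al. 2023. DiLoCo: Distributed low-communication training of language models. arXiv:2311.08105.

Goujaud, B.; Taylor, A.; and Dieuleveut, A. 2023. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

Hernanz, M. 2026. The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310.

Hsu, T.-M. H.; Qi, H.; and Brown, M. 2019. Measuring the effects of non-identical data distribution for federated visual classification. arXiv:1909.06335.

Kallusky, D.; et al. 2025. SNOO: Step-K Nesterov outer optimizer. arXiv:2510.15830.

Khaled, A.; Kale, S.; Douillard, A.; Jin, C.; Fergus, R.; and Zaheer, M. 2025. Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration. arXiv:2509.10439.

Lessard, L.; Recht, B.; and Packard, A. 2016. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26.

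McMahan, B.; et al. 2017. Communication-efficient learning of deep networks from decentralized data. *AISTATS*.

Ochs, P.; Chen, Y.; Brox, T.; and Pock, T. 2014. iPiano: Inertial proximal algorithm for nonconvex optimization. *SIAM J. Imaging Sci.* 7.

Pasechnyuk-Vilensky, D.; and Takáč, M. 2026. Two answers on heavy-ball dynamics. arXiv:2610.09912.

Reimann, P. 2002. Brownian motors: Noisy transport far from equilibrium. *Physics Reports* 361.

Sharma, N.; Gomezjurado Gonzalez, L.; Talluri, G.; Chandar, S.; and Naganuma, H. 2026. Understanding stability of outer Nesterov momentum on stochastic pseudo-gradients. arXiv:2610.22623.

Sun, J.; et al. 2024. On the role of server momentum in federated learning. arXiv:2312.12670.

Taylor, A.; Hendrickx, J.; and Glineur, F. 2017. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.* 27.

Topollai, K.; Ma, A.; Dimlioglu, T.; Tay, S. J.; and Choromanska, A. 2026. Outer-momentum restarting in high-dimensional two-phase optimization. arXiv:2605.28585.

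Wang, J.; Tantia, V.; Ballas, N.; and Rabbat, M. 2020. SlowMo: Improving communication-efficient distributed SGD with slow momentum. *ICLR*.

Xu, A.; and Huang, H. 2022. Coordinating momenta for cross-silo federated learning. *AAAI*. arXiv:2102.03970.

Xu, J.; Wang, S.; Wang, L.; and Yao, A. C.-C. 2021. FedCM: Federated learning with client-level momentum. arXiv:2106.10874.

## Appendix A: Proofs of the Lemmas

Throughout the appendices, $\mathcal E^2=\sum_{r,p}\|\zeta_{r,p}\|^2$.

### A.1 Federated Bound (Lemma 1)

Fix a round and drop its index. Let $\|\cdot\|_*$ be the root mean square over the randomness and the clients. Put $H=\lambda e^\lambda(G+\sigma/\sqrt P)$.

The vector $x^{(k)}_p-\bar x_p$ is obtained by centering $-\eta\sum_{j<p}c_{p-j}(\nabla F^{(k)}_j-\nabla f(\bar x_j))$ over $k$. Centering does not increase $\|\cdot\|_*$, the noise terms are orthogonal, and $c_j\le1/(1-\mu_l)$. Hence $D_p=\|x^{(k)}_p-\bar x_p\|_*$ satisfies

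$$D_p\le\frac{\eta}{1-\mu_l}\Big(\sigma\sqrt P+PG+L\sum_{j<p}D_j\Big).$$

The discrete Grönwall inequality gives $LD_p\le H$. So the client average $\bar g_p$ of the stochastic gradients satisfies $\|\bar g_p-n_p-\nabla f(\bar x_p)\|_*\le H$. Here the averaged noises $n_p$ are martingale differences with $\|n_p\|_*\le\sigma/\sqrt K$.

We now spread the noise evenly over the round. Put $\bar n=\Sigma^{-1}\sum_jc_{P-j}n_j$ and $g_p=\bar g_p-n_p+\bar n$. By concavity $c_j\ge jc_P/P$, so

$$\|\bar n\|_*^2\le\frac{c_P\sigma^2}{\Sigma K}\le\frac{2\sigma^2}{KP}.$$

Since $\sum_jc_{P-j}g_j=\sum_jc_{P-j}\bar g_j$, recursion (1) driven by $g$ has the same server iterates as Algorithm 1. Its query points satisfy $y_p-\bar x_p=\eta\sum_{j<p}c_{p-j}(n_j-\bar n)$, so

$$L\|y_p-\bar x_p\|_*\le(1+\sqrt2)\lambda\sigma/\sqrt{KP}\le3H.$$

Thus $\zeta_p=g_p-\nabla f(y_p)$ obeys $\|\zeta_p\|_*^2\le(4H+\|\bar n\|_*)^2\le32H^2+4\sigma^2/(KP)$. Apply Definition 1 on each sample path, take expectations, and use $\|\nabla f(\bar x_p)\|_*^2\le2\|\nabla f(y_p)\|_*^2+18H^2$. ∎

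### A.2 Auxiliary Schedule (Lemma 2)

For a sequence indexed by rounds, write $[a_r]=(\sum_{r<R}\|a_r\|^2)^{1/2}$. Let $U=[v_{r+1}]$. Since $v_0=0$, also $[v_r]\le U$. For $t\in[0,2]$ define $X_r(t)=\min(t,1)v_r+(t-1)_+v_{r+1}$. The triangle inequality gives

$$[X_r(t)-X_r(t')]\le|t-t'|\,U.\tag{4}$$

Define

$$z_{r,p}=x_r+\mu_sX_r(V_p)-\eta\sum_{j<p}g_{r,j},\qquad h_{r,p}=z_{r,p+1}-z_{r,p},\qquad D_p=[h_{r,p}].$$

Then $z_{0,0}=x_0$ and $z_{r,P}=x_{r+1}+\mu_sV_0v_{r+1}=z_{r+1,0}$. With $c=\mu_sV_0\ge0$, we have $\sum_ph_{r,p}=(1+c)v_{r+1}-cv_r$. Therefore

$$\sum_pD_p\ge(1+c)U-cU=U.\tag{5}$$

By construction,

$$\eta g_{r,p}=\mu_s\big(X_r(V_{p+1})-X_r(V_p)\big)-h_{r,p},\qquad z_{r,p}-y_{r,p}=\mu_s\big(X_r(V_p)-X_r(W_p)\big).\tag{6}$$

Smoothness, (4) and (6) give $[\eta\nabla f(z_{r,p})+h_{r,p}]\le\mu_sq_pU+\eta[\zeta_{r,p}]$. Now sum the descent inequality

$$\eta f(z_{r,p+1})-\eta f(z_{r,p})\le\langle\eta\nabla f(z_{r,p}),h_{r,p}\rangle+\tfrac s2\|h_{r,p}\|^2$$

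over $r$ and $p$. By Cauchy–Schwarz and (5), with $D,q,\mathbf 1\in\mathbb R^P$,

$$-\eta\Delta\le-(1-\tfrac s2)\|D\|^2+\mu_s\langle q,D\rangle\langle\mathbf 1,D\rangle+\eta\mathcal E\|D\|.$$

The largest eigenvalue of $\frac12(q\mathbf 1^\top+\mathbf 1q^\top)$ is $N$, so $\langle q,D\rangle\langle\mathbf 1,D\rangle\le N\|D\|^2$. This is the inequality of Buzano (1974). Hence $\delta\|D\|^2\le\eta\Delta+\eta\mathcal E\|D\|$, and so

$$\|D\|^2\le2\eta\Delta/\delta+\eta^2\mathcal E^2/\delta^2.$$

Finally, $\mu_s\sqrt P\|q\|\le2\mu_sN\le2$, so (4)–(6) give $\eta(\sum\|g_{r,p}\|^2)^{1/2}\le\|D\|+\mu_s\|q\|U\le3\|D\|$. The claim follows from $\|\nabla f(y_{r,p})\|^2\le2\|g_{r,p}\|^2+2\|\zeta_{r,p}\|^2$. ∎

### A.3 Ratchet (Lemma 3)

Write $a_{p+1}-a_p=t_psu_p$. The $p$-th summand of $J$ equals $-a_pu_p+\frac s4u_p^2(1-2t_p-t_p^2)$. The last factor is positive when $|t_p|\le\frac25$, so (ii) implies (i). Assume (i).

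**Creating slack.** The condition $\sum u_p=1$ says that $\sum_jc_{P-j}a_j=1-\bar\mu=(1-\mu_s)/\alpha$. The constant vector with entries $\bar a=(1-\bar\mu)/\Sigma$ also satisfies it, and the corresponding $\bar u_p$ are positive. Put $a^\theta=\theta a+(1-\theta)\bar a$, with corresponding $u^\theta$ and $J^\theta$. By continuity, fix $\theta_*\in(0,1)$ with $J^{\theta_*}>0$. For $0\le\theta\le\theta_*$,

$$su^\theta_p-|a^\theta_{p+1}-a^\theta_p|\ge(1-\theta_*)\,s\min_j\bar u_j>0.\tag{7}$$

**The trajectory.** Let $\theta_r=0$ for $r\le r_0$. Then let $\theta_r$ rise to $\theta_*$ in small increments and stay there. Run (1) from $v_0=0$ with the prescribed slopes $g_{r,p}=-a_p^{\theta_r}/\eta$. Then $v_{r+1}=\mu_sv_r+1-\mu_s$, so $v_r=1-\mu_s^r$.

The gap from $y_{r,p}$ to the next query point is $u_p^{\theta_r}+O(\mu_s^r)$. For $p<P-1$ this follows from (1), because $\mu_sw_p=\bar\mu w_p$ in both cases of the lemma. For $p=P-1$ it then follows from $y_{r+1,0}-y_{r,0}=1+O(\mu_s^r)$.

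Take $r_0$ large and the increments small. Then all query points before $y_{r_0,0}$ lie to its left, and the later ones increase to infinity. By (7), consecutive slopes from round $r_0$ on differ by at most $L$ times the gap.

**The loss.** Set $f'=-\bar a/\eta$ to the left of $y_{r_0,0}$. Between later consecutive query points $y<\tilde y$, with slopes $g$ and $\tilde g$, set

$$f'(x)=\min\{g+L(x-y),\ \tilde g+L(\tilde y-x)\}.$$

This $f'$ is bounded, is $L$-Lipschitz and takes the prescribed values. So the algorithm with exact gradients follows the trajectory above. Over a gap of length $u$, the integral of $f'$ is

$$\frac{g+\tilde g}2u+\frac L4u^2-\frac{(\tilde g-g)^2}{4L}.$$

Hence $f(y_{r+1,0})-f(y_{r,0})\to J^{\theta_*}/\eta>0$. As $f'$ and the gaps are bounded, $f(x)\to\infty$ when $x\to+\infty$. The same holds when $x\to-\infty$, because $\bar a>0$. Finally, $x_r\to+\infty$, and $\sum_jc_{P-j}g_{r,j}$ is a nonzero constant, so the gradients do not tend to zero. ∎

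**Constant slopes.** The choice $a_p=\bar a=\eta/\gamma$ gives $J=\frac s4\sum_p\bar u_p^2-\eta/\gamma$. Under the hypothesis of Lemma 3 on $W$, we conclude that

$$\gamma L\sum_p\bar u_p^2>4\quad\text{implies divergence.}\tag{8}$$

## Appendix B: Proof of Theorem 1

Let $E$ be as in (2), and put $\tau(t)=(\ln E-\ell\min\{t,1-t\})_+$. Then $\tau(\frac12)=0$, and $\tau$ vanishes on an interval only if $E>3$. For $j\ne0$,

$$\ell\int e^{j\tau}=\frac{2(E^j-1)}j+(E-1)(E-3)_+.$$

This gives the first four rows of the table. The last three rows are definitions.

| | $E\le3$ | $E\ge3$ |
|---|---|---|
| $\ell\int e^{\tau}$ | $2(E-1)$ | $(E-1)^2$ |
| $\ell\int e^{2\tau}$ | $E^2-1$ | $2(E-1)^2$ |
| $\ell\int e^{-\tau}$ | $2(E-1)/E$ | $(E-1)^2(E-2)/E$ |
| $\ell\int e^{-2\tau}$ | $(E^2-1)/E^2$ | $(E-1)^2(E^2-2E-1)/E^2$ |
| $A$ | $2\ell E/(E^2-1)$ | $\ell E/(E-1)^2$ |
| $B$ | $\ell E/(2(E-1))$ | $\ell E/(E-1)^2$ |
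| $M$ | $\ell E/(2(E+1))$ | $\ell E/(2(E-1)^2)$ |

Note that $A\ge B$. Define

$$\phi=\frac{A\sinh\tau-B(1-e^{-\tau})}{\ell},\qquad \rho=Me^{-\tau}.$$

Substitution from either column gives

$$\phi(0)=\tfrac12,\qquad A\int e^{2\tau}=2B\int e^\tau,\qquad A\int e^\tau=\frac2{\mu^\circ(\ell)},\tag{9}$$

$$\int\rho=\frac1{\mu^\circ(\ell)}-1,\qquad\int\rho^2+\rho(0)=\frac\ell4.\tag{10}$$

**(a)** Let $V=b-\phi$ on $[0,\frac12]$ and $V=b+\phi$ on $[\frac12,1]$. Since $A\ge B$, the function $\phi$ is nondecreasing in $\tau$. So $V$ is Lipschitz and nondecreasing, and runs from $b-\frac12\ge0$ to $b+\frac12\le2$.

Differentiation gives $q:=V'+\ell|V-b|=Ae^\tau-B$ almost everywhere. On an interval where $\tau=0$, both sides vanish because $A=B$. By (9), $\int q^2=B^2$ and

$$\tfrac12\Big(\int q+\|q\|_{L^2}\Big)=\frac1{\mu^\circ(\ell)}.$$

Take $V_p=V(p/P)$ in Lemma 2. For $t\in I_p$ we have $|V_p-b|\le|V(t)-b|+V_{p+1}-V_p$, so $q_p\le(1+s)\int_{I_p}q$. Jensen's inequality then gives $N\le(1+s)/\mu^\circ(\ell)$, and the hypothesis of (a) makes $\delta>0$.

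**(b)** Put $\ell'=P\ln(1+s)<\ell$, and let $\rho$ be the function built above for $\ell'$. Set $a_p=\theta\bar\mu\int_{I_p}\rho$, with $\theta$ chosen so that $\sum a_p=1-\bar\mu$. Since $\bar\mu\ge\mu^\circ(\ell')$, (10) shows that $0<\theta\le1$.

In Lemma 3 we have $u_p=a_p$ for $p<P-1$. By symmetry $a_{P-1}=a_0$, so $u_{P-1}=\bar\mu+a_0$. Because $\ln\rho$ is $\ell'$-Lipschitz, $a_{p+1}/a_p\in[\frac1{1+s},1+s]$. Hence $|a_{p+1}-a_p|\le su_p$ for all $p$.

For $p<P-1$, discard from $J$ the nonnegative terms $\frac s4u_p^2-\frac1{4s}(a_{p+1}-a_p)^2$. Using $\sum a_pa_{p+1}\le\sum a_p^2$, we get

$$J\ge-\sum_pa_p^2-\bar\mu a_0+\frac s4(\bar\mu+a_0)^2\ge-\sum_pa_p^2-\Big(1-\frac s2\Big)\bar\mu a_0+\frac s4\bar\mu^2.$$

Jensen's inequality gives $P\sum a_p^2\le\bar\mu^2\int\rho^2$. From $\rho(t)\le\rho(0)e^{\ell't}$ we get $Pa_0\le\bar\mu\rho(0)s/\ln(1+s)$. Also $(1-\frac s2)s\le\ln(1+s)$. So by (10),

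$$PJ\ge\bar\mu^2\Big(\frac\ell4-\int\rho^2-\rho(0)\Big)=\frac{\bar\mu^2(\ell-\ell')}4>0,$$

and Lemma 3(i) applies.

For the second claim, $\ell\mu^\circ(\ell)$ equals $(1+1/E)\ln E$ for $E\le3$ and $2(E-4)+2(3+2\ln E)/E$ for $E\ge3$. Both expressions increase with $E$. Hence $\mu^\circ(\ell')\le\frac{\ell}{\ell'}\mu^\circ(\ell)\le(1+\frac s2)\mu^\circ(\ell)$, where we used $\ln(1+s)\ge2s/(2+s)$.

**(c)** We have $\bar u_{P-1}>\bar\mu$, so (8) gives the first claim. If $\gamma\ge2\eta\Sigma+4/L$, then $\bar\mu>0$ and $\gamma\bar\mu^2\ge\gamma-2\eta\Sigma\ge4/L$. ∎

## Appendix C: Proof of Theorem 2

**(a)** Take $V_p=W_p$ and $V_P=1$ in Lemma 2. Then $q_p=\int_{I_p}\omega$, and $N\le(1+\nu)/2$ by Jensen's inequality.

**A construction for (b) and (c).** Let $\psi$ be $1$-periodic and $\Lambda$-Lipschitz with $\int\psi=1$. Suppose $u=\mu_s\omega+(1-\mu_s)\psi\ge0$. Take $a_p=(1-\mu_s)\int_{I_p}\psi$ in Lemma 3. Then $u_p=\int_{I_p}u$ and $\sum u_p=1$. Moreover,

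$$\frac{P}{1-\mu_s}\sum_pa_pu_p\le\int\psi u+\frac\Lambda P,\tag{11}$$

$$\frac{|a_{p+1}-a_p|}{su_p}\le\frac{(1-\mu_s)\Lambda}{c\,\ell}\qquad\text{if }u\ge c>0\text{ on }I_p.\tag{12}$$

**(b)** Here $\nu>1$ and $\mu_s\nu>1$. Put $\psi_0=(\nu-\omega)/(\nu-1)$. Then $\int\psi_0=1$, $\int\psi_0\omega=-\nu$ and $\int\psi_0^2=2\nu/(\nu-1)$. The function $u^0=\mu_s\omega+(1-\mu_s)\psi_0$ satisfies

$$u^0=\frac{(\mu_s\nu-1)\omega+(1-\mu_s)\nu}{\nu-1}\ge1-\mu_s,\qquad\int\psi_0u^0=\frac{\nu\,(2-\mu_s(1+\nu))}{\nu-1}<0.$$

Consider the functions $t\mapsto\sup_{t'}\{\psi_0(t')-n\operatorname{dist}(t,t')\}$, with distance taken modulo one. They are periodic and Lipschitz, and they dominate $\psi_0$. Since $\omega$ is Riemann integrable, they converge to $\psi_0$ boundedly and almost everywhere as $n\to\infty$.

Take $n$ large and subtract the small constant that restores mean one. The resulting $\psi$ has $u\ge(1-\mu_s)/2$ and $\int\psi u<0$. By (11) and (12), Lemma 3(ii) applies when $\ell\ge5\Lambda$ and $P$ is large.

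**(c)** The density $\omega$ is continuous almost everywhere and exceeds $1$ on a set of positive measure. So $\omega\ge1+\epsilon$ on some open interval $I\subset(0,1)$, for some $\epsilon>0$. Let $\chi\ge0$ be Lipschitz, with compact support in $I$ and $\int\chi=1$. Put $\psi=1+\frac2\epsilon(1-\chi)$. Then $\int\psi=1$ and $\int\psi\omega\le-1$.

For all $\mu_s$ close enough to one, we have $u\ge\frac12$ on $I$, $u>0$ elsewhere, and

$$\int\psi u\le-\mu_s+(1-\mu_s)\int\psi^2\le-\tfrac12.$$

For large $P$, we have $a_{p+1}=a_p$ unless $I_p\subset I$. If $I_p\subset I$, the ratio in (12) is at most $2(1-\mu_s)\Lambda/\ell_0$, which is below $\frac25$ for $\mu_s$ close to one. The right side of (11) is negative for $P>2\Lambda$. So Lemma 3(ii) applies. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

**Theorem 3(a).** For DOMO-S, put $y_{r,P}=x_{r+1}=y_{r+1,0}$. Let $h_{r,p}=y_{r,p+1}-y_{r,p}$ and $\bar h_r=v_r/P$. The local buffer satisfies $\eta m_{r,p+1}=\mu_s\bar h_r-h_{r,p}$. Since $m_{r,0}=0$, this also holds for $p=-1$ if we define $h_{r,-1}=\mu_s\bar h_r$. From $g_{r,p}=m_{r,p+1}-\mu_lm_{r,p}$ we get

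$$\eta g_{r,p}=(1-\mu_l)(\mu_s\bar h_r-h_{r,p})+\mu_l(h_{r,p-1}-h_{r,p}).\tag{13}$$

All sums below are over $0\le r<R$ and $0\le p<P$. Let $S=\sum\|h_{r,p}\|^2$ and $S'=\sum\|\bar h_r-h_{r,p}\|^2$. We have $\bar h_0=0$, and $\bar h_r$ is the mean step of round $r-1$. So $\sum\|\bar h_r\|^2\le S$. The identity

$$\langle\mu_s\bar h-h,h\rangle=-(1-\mu_s)\|h\|^2+\frac{\mu_s}2\big(\|\bar h\|^2-\|h\|^2-\|\bar h-h\|^2\big)$$

therefore gives

$$\sum\langle\mu_s\bar h_r-h_{r,p},h_{r,p}\rangle\le-(1-\mu_s)S-\frac{\mu_s}2S'.$$

The bound $\langle h'-h,h\rangle\le\frac12(\|h'\|^2-\|h\|^2)$ telescopes within each round to at most $\frac12\mu_s^2\|\bar h_r\|^2$. Hence

$$\sum\langle h_{r,p-1}-h_{r,p},h_{r,p}\rangle\le\frac{\mu_s^2}{2P}S.$$

Sum the descent inequality along $y_{r,p}$, and insert (13) and these two bounds:

$$-\eta\Delta\le-\delta S-\tfrac12(1-\mu_l)\mu_sS'+\eta\mathcal E\sqrt S.$$

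By Young's inequality and $\delta\le(1-\mu_s)(1-\mu_l)$,

$$\frac{\delta}{1-\mu_s}\big((1-\mu_s)S+\mu_sS'\big)\le\delta S+(1-\mu_l)\mu_sS'\le2\eta\Delta+\frac{\eta^2\mathcal E^2}\delta.$$

Since $\eta m_{r,p+1}=\mu_s(\bar h_r-h_{r,p})-(1-\mu_s)h_{r,p}$, convexity gives $\eta^2\sum\|m_{r,p+1}\|^2\le(1-\mu_s)S+\mu_sS'$. Also $\sum\|g_{r,p}\|^2\le4\sum\|m_{r,p+1}\|^2$. Hence

$$\sum\|\nabla f(y_{r,p})\|^2\le\frac{8(1-\mu_s)}\delta\Big(\frac{2\Delta}\eta+\frac{\mathcal E^2}\delta\Big)+2\mathcal E^2.$$

This gives the stated constants, because $\delta^2\le1-\mu_s$.

**Theorem 3(b).** Since $\sum\bar u_p=1$, we have $\sum\bar u_p^2\ge1/P$. Apply (8).

**Theorem 3(c).** Consider a smooth $u>0$ on $[0,1]$ with $u(0)=\mu_s$ and $\int u=1$. Put $\psi=u'+\kappa(u-\mu_s)$. Then

$$\int\psi u=\tfrac12\big(u(1)^2-\mu_s^2\big)+\kappa\Big(\int u^2-\mu_s\Big).$$

Choose $u(1)$ small and $u$ close to $1$ in $L^2$. The integral is then close to $\kappa(1-\mu_s)-\mu_s^2/2$, so it is negative. The slopes of $u$ at the endpoints are still free, and we choose them so that $\psi(0)=\psi(1)$.

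Take $a_p=\theta\psi(p/P)/P^2$ in Lemma 3, where $w_p=1/P$. Uniformly in $p$,

$$\frac1P\sum_{j\le p}\mu_l^{p-j}\psi(j/P)=\int_0^{p/P}e^{-\kappa(p/P-t)}\psi(t)\,dt+O(1/P)=u(p/P)-\mu_s+O(1/P).$$

So $\sum u_p=1$ holds for some $\theta=1+O(1/P)$, and then $Pu_p=u(p/P)+O(1/P)$. It follows that

$$\frac{|a_{p+1}-a_p|}{su_p}=O\Big(\frac1{sP^2}\Big),\qquad P^2\sum_pa_pu_p\to\int\psi u<0.$$

Lemma 3(ii) applies. ∎

**Corollary 1.** With $\sigma=G=0$, Algorithm 1 is (1) with $\zeta=0$. The stated parameters give $\delta\ge(1-\mu_s)(1-\mu_l)/2$, so $C_1\le32/(1-\mu_l)$. This proves the first claim.

If DOMO does not diverge, Theorem 1(c) gives $\gamma<4/(L\mu_s^2)$. Let $f(x)=Lx^2/2$ for $|x|\le2\epsilon/L$, and $f(x)=2\epsilon|x|-2\epsilon^2/L$ otherwise. Start where $f(x_0)=\Delta$. The distance from $x_0$ to the quadratic part is $\Delta/(2\epsilon)-\epsilon/L\ge\Delta/(4\epsilon)$.

On the linear part, each round moves by at most $2\gamma\epsilon$, and its query points lie between $x_r$ and $x_{r+1}$. So all gradients have norm $2\epsilon$ for at least $\lfloor\Delta/(8\gamma\epsilon^2)\rfloor\ge\lfloor\mu_s^2L\Delta/(32\epsilon^2)\rfloor$ rounds. ∎
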